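\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\Var}{\operatorname{Var}}

\title{True skewness from one-sided jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Fr\'echet $p$-means of every non-normal infinitely divisible law with finite variance and no negative jumps are strictly increasing for $p\ge3$, wherever they are defined. No density and no shape condition is required. The proof rests on a new pair of sharp inequalities that place the normal law between the two tails. These inequalities survive the addition of positive jumps and increasing convex maps, so the result also covers running maxima and square integrable exponential functionals of the corresponding L\'evy processes. The threshold $3$ is optimal among laws that satisfy the inequalities. Finally, a non-Brownian L\'evy process with finite variance, no negative jumps, and a bounded density at some time is truly positively skewed at all large times, over the entire range $p\ge1$.
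\end{abstract}

\section{Introduction}\label{sec:intro}

A quantity that rises by jumps and falls only gradually is expected to be skewed to the right. For Pearson's moment coefficient this is immediate: the third cumulant of an infinitely divisible law with L\'evy measure $\Pi$ is $\int y^3\,\Pi(dy)$. We ask whether the same mechanism produces the much stronger property introduced by Kovchegov \cite{K}. Write $\psi_q(x)=\operatorname{sgn}(x)|x|^q$.

\begin{Def}[\cite{K}]
Let $\mathcal D=\{p\ge1: E|X|^{p-1}<\infty\}$. For $p\in\mathcal D$ with $p>1$, the {\bf $p$-mean} $\nu_p$ is the unique zero of the decreasing function $a\mapsto E\psi_{p-1}(X-a)$. Let $\nu_1$ be the median, assumed unique whenever it is used. We call $X$ {\bf truly positively skewed} if $\nu_p$ is strictly increasing on $\mathcal D$.
\end{Def}

\noindent
Here $\nu_2$ is the mean, and Pearson's moment coefficient is positive exactly when $\nu_2<\nu_4$. True skewness was established in \cite{K,KNPW} for a number of parametric families, and under conditions on the shape of the density. A general infinitely divisible law may be discrete, singular or multimodal, so those criteria do not apply. In fact the full property can fail.

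\begin{ex}[Poisson distribution]\label{ex:poisson}
The Poisson law with mean $0.9$ has median $1$. Adding a small independent centered normal variable gives an infinitely divisible law with a smooth density, no negative jumps, and $\nu_1>\nu_2$.
\end{ex}

\noindent
Our main result says that from $p=3$ on there are no counterexamples at all.

\begin{thm}\label{thm:main}
Let $X$ be infinitely divisible with finite variance, and let its L\'evy measure be nonzero and concentrated on $(0,\infty)$. Then $\nu_p$ is strictly increasing on $\mathcal D\cap[3,\infty)$, and $\nu_p<\nu_3$ for $2\le p<3$.
\end{thm}

\noindent
Along a L\'evy process, the obstruction at small $p$ disappears with time.

\begin{thm}\label{thm:time}
Let $(X_\tau)_{\tau\ge0}$ be a L\'evy process such that $X_1$ satisfies the assumptions of Thm.~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ and all sufficiently large $\tau$, the $p$-means of $X_\tau$ are strictly increasing on $\mathcal D\cap[1+\varepsilon,\infty)$.
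\item[(ii)] Suppose also that some $X_{\tau_0}$ has a bounded density. Then, for all sufficiently large $\tau$, the variable $X_\tau$ is truly positively skewed, and every global maximum point of its density lies strictly below its median.
\end{enumerate}
\end{thm}

\noindent
The idea is to compare each tail with a normal tail of the same variance, whose location is free to vary.

\begin{Def}\label{def:sep}
A random variable $X$ with variance $\sigma^2\in(0,\infty)$ is {\bf normally separated} if, for every $a\in\mathbb R$ and every normal variable $G$ with variance $\sigma^2$,
\begin{align*}
E(X-a)_+=EG_+\quad&\Longrightarrow\quad E(X-a)_+^2\ge EG_+^2,\\
E(a-X)_+=EG_+\quad&\Longrightarrow\quad E(a-X)_+^2\le EG_+^2 .
\end{align*}
Constants also count as normally separated.
\end{Def}

\noindent
So, at equal expected excess, the right excess is more variable than a normal one, and the left excess is less variable. In Sect.~\ref{sec:sep} we show that this forces the $p$-means to increase. In Sect.~\ref{sec:max} we prove that an infinitely divisible law with finite variance is normally separated if and only if it has no negative jumps. Sect.~\ref{sec:ex} gives examples, including path functionals, and Sect.~\ref{sec:ext} proves Thm.~\ref{thm:time}. Earlier work, and the cases we could not settle, are discussed in Sect.~\ref{sec:dis}.

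\section{Positive skewness via normal separation}\label{sec:sep}

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put
$$M(x)=E(x+Z)_+=x\Phi(x)+\varphi(x),\qquad N(x)=\tfrac12E(x+Z)_+^2 .$$
Then $N'=M$, $M'=\Phi$ and $2N=xM+\Phi$. Define the increasing function $I$ on $[0,\infty)$ by $I(N(x))=M(x)$ and $I(0)=0$. Let
$$I_s(n)=\sqrt s\,I(n/s)\quad(s>0),\qquad I_0(n)=\sqrt{2n}.$$
Every normal $G$ with variance $s$ satisfies $EG_+=I_s(\frac12EG_+^2)$. Since $0\le\Var G_+\le s$,
\begin{equation}\label{eq:Ibound}
2n-s\le I_s(n)^2\le 2n .
\end{equation}
In particular, $I_s(n)$ is jointly continuous on $[0,\infty)^2$.

For $X$ with finite variance $\sigma^2$, set
$$T(x)=\tfrac12E(X-x)_+^2,\qquad L(x)=\tfrac12E(x-X)_+^2 .$$
Definition~\ref{def:sep} is equivalent to the differential inequalities
\begin{equation}\label{eq:sep}
-T'\le I_{\sigma^2}(T),\qquad L'\ge I_{\sigma^2}(L)\qquad\text{on }\mathbb R .
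\end{equation}

\begin{lem}\label{lem:ab}
Let $X$ be normally separated with mean $0$ and variance $1$. With the convention $N^{-1}(0)=-\infty$, the functions
$$\alpha(x)=N^{-1}(T(x))+x,\qquad \beta(x)=N^{-1}(L(x))-x$$
are nondecreasing, and $\beta\le0\le\alpha$. If $X$ is not normal, then $\alpha(0)>0$.
\end{lem}
\begin{proof}
Since $(N^{-1})'=1/I$, \eqref{eq:sep} shows that $\alpha$ is nondecreasing on the left half-line $\{T>0\}$, and $\beta$ on the right half-line $\{L>0\}$. Next,
\begin{equation}\label{eq:sum}
T(x)+L(x)=\tfrac12(x^2+1)=N(-x)+N(x).
\end{equation}
Thus $T(x)-N(-x)\to0$ as $x\to-\infty$ and $L(x)-N(x)\to0$ as $x\to\infty$. Hence $\alpha(-\infty)=0=\beta(\infty)$, and $\beta\le 0$. Also $T(x)\ge N(-x)$ wherever $T>0$, so by continuity $T$ never vanishes, and $\alpha\ge0$.

If $\alpha(0)=0$, then $\beta(0)=0$ by \eqref{eq:sum}. Monotonicity gives $\alpha=0$ on $(-\infty,0]$ and $\beta=0$ on $[0,\infty)$. By \eqref{eq:sum} again, $L=N$ everywhere, and $X$ is normal.
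\end{proof}

\begin{thm}\label{thm:mono}
Let $X$ be normally separated, and neither normal nor constant. Then $\nu_p$ is strictly increasing on $\mathcal D\cap[3,\infty)$, and $\nu_p<\nu_3$ for $2\le p<3$.
\end{thm}
\begin{proof}
Standardize $X$. For $a\in\mathbb R$ and $x\ge0$ let $\Delta_a(x)=T(a+x)-L(a-x)$. Then $E\psi_2(X-a)=2\Delta_a(0)$, and Fubini's theorem gives
\begin{align}
E\psi_q(X-a)&=q(q-1)(q-2)\int_0^\infty x^{q-3}\Delta_a(x)\,dx \label{eq:big}\\
\intertext{for $q>2$ with $q+1\in\mathcal D$, while for $1<q<2$}
E\psi_q(X-a)&=q(q-1)(2-q)\int_0^\infty x^{q-3}\big(\Delta_a(0)-\Delta_a(x)\big)\,dx. \label{eq:small}
\end{align}
By Lemma~\ref{lem:ab} and \eqref{eq:sum}, $T(0)>\frac14>L(0)$. Thus $\nu_3>0=\nu_2$, and $X$ is not symmetric about any point. Since $\Delta_a\equiv0$ would make $X$ symmetric about $a$, no $\Delta_a$ vanishes identically.

The key observation is that $\Delta_a(x)$ has the same sign as
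$$\alpha(a+x)-\beta(a-x)-2a,$$
which is nondecreasing in $x$.

Take $a=\nu_3$. Then $\Delta_a(0)=0$, so $\Delta_a\ge0$. By \eqref{eq:big} and \eqref{eq:small}, $\nu_{q+1}>\nu_3$ for $q>2$, and $\nu_{q+1}<\nu_3$ for $1<q<2$.

Now let $2<q<q'$ with $q'+1\in\mathcal D$, and take $a=\nu_{q+1}$. By \eqref{eq:big}, $\Delta_a$ takes both signs. So there is $c>0$ with $(x-c)\Delta_a(x)\ge0$ for all $x\geq 0$, and
$$\int_0^\infty x^{q'-3}\Delta_a(x)\,dx=\int_0^\infty x^{q-3}\big(x^{q'-q}-c^{q'-q}\big)\Delta_a(x)\,dx>0 .$$
Therefore $\nu_{q'+1}>\nu_{q+1}$.
\end{proof}

\begin{Rem}
Let $U_\pm$ have laws on $(0,\infty)$ proportional to $x^{p-1}P(\pm(X-\nu_p)\in dx)$. The criterion of \cite[Thm.~1]{K} asks that $U_+$ stochastically dominate $U_-$. For $p>3$, take an independent ${\rm Beta}(p-3,3)$ variable $V$. The densities of $VU_+$ and $VU_-$ are the same multiple of $x^{p-4}T(\nu_p+x)$ and $x^{p-4}L(\nu_p-x)$. The proof above thus shows that $VU_+$ strictly dominates $VU_-$. This smoothed form of dominance is the one that needs no shape assumption.
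\end{Rem}

\section{Normal separation via a maximum principle}\label{sec:max}

\begin{thm}\label{thm:closure}
The class of normally separated laws contains the normal laws and has the following properties.
\begin{enumerate}
\item[(i)] It is closed under weak limits along which second moments converge to the finite second moment of the limit.
\item[(ii)] If $X$ is normally separated and $Y$ is an independent infinitely divisible variable with finite variance and no negative jumps, then $X+Y$ is normally separated.
\item[(iii)] If $X$ is normally separated, $g:\mathbb R\to\mathbb R$ is nondecreasing and convex, and $Eg(X)^2<\infty$, then $g(X)$ is normally separated.
\end{enumerate}
\end{thm}

\noindent
Normal laws give equality in \eqref{eq:sep}. Part (i) follows from uniform integrability and the joint continuity of $I_s(n)$. For part (ii) we need two estimates on the concavity of $I$.

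\subsection{The normal profile}

Let $h=\varphi/\Phi$ and $r=M/\Phi=x+h$, so that $r'=1-hr$. Sampford's inequalities for Mills' ratio \cite{Sampford} state that $-1<h'<0$ and $h''>0$ on $\mathbb R$. Thus $\Phi$ is log-concave, and $r$ is increasing and convex. As $I'(N(x))=1/r(x)$, the function $I$ is concave, and $I'(0+)=\infty$.

Fix $n_0=N(\xi)>0$. In this subsection, $N,M,\Phi,h,r,r'$ without an argument are evaluated at $\xi$. Put
$$k=\frac{\Phi r'}{r}>0,\qquad B(n)=I(n_0)+I'(n_0)(n-n_0)-I(n)\ge0 .$$
The identity $2N=\xi M+\Phi$ gives
\begin{equation}\label{eq:ds}
\partial_sI_s(n_0)\big|_{s=1}=\frac M2-\frac Nr=-\frac k2 .
\end{equation}

\begin{lem}\label{lem:profile}
Let $y>0$.
\begin{enumerate}
\item[(a)] If $n\ge n_0+yM+\frac12y^2\Phi$, then $B(n)\ge\frac12ky^2$.
\item[(b)] If $0\le n\le n_0$ and $n_0-n\le\frac y2\big(I(n_0)+I(n)\big)$, then $B(n)\le\frac12ky^2$.
\end{enumerate}
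\end{lem}
\begin{proof}
(a) Since $B$ increases on $[n_0,\infty)$, it suffices to treat $n(y)=n_0+yM+\frac12y^2\Phi$. Let $d=y/(1+hy)$. For $0\le v\le d$, log-concavity gives
$$\Phi(\xi+v)\le\Phi e^{hd}\le\frac{\Phi}{1-hd}=\Phi\,(1+hy).$$
By Taylor's formula, $N(\xi+d)\le n_0+dM+\frac12d^2\Phi(1+hy)\le n(y)$. As $r$ is increasing and convex,
$$\frac1{I'(n(y))}\ge r(\xi+d)\ge r+r'd=\frac{r+y}{1+hy}.$$
Since $n'(y)=\Phi\,(r+y)$, we obtain
$$\frac{d}{dy}B(n(y))\ge\Big(\frac1r-\frac{1+hy}{r+y}\Big)\Phi\,(r+y)=\Phi y\Big(\frac1r-h\Big)=ky .$$
Integration from $0$ proves (a).

(b) The case $n=n_0$ is trivial. The case $n=0$ follows by continuity, on letting $n\downarrow0$ with the smallest admissible $y$. So let $n=N(\xi-d)$ with $0<d<\infty$. The function $w(v)=\Phi(\xi-v)/\Phi$ is decreasing, with $w(0)=1$. Therefore $A_0=\int_0^dw(v)\,dv$ and $A_1=\int_0^dvw(v)\,dv$ satisfy
$$A_0^2\le2A_1\le dA_0 .$$
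By convexity of $r$,
$$B(n)=\int_n^{n_0}\big(I'(z)-I'(n_0)\big)dz=\int_0^d\Phi(\xi-v)\,\frac{r-r(\xi-v)}{r}\,dv\le kA_1 .$$
Put $m=I(n)/\Phi$. Then $I(n_0)/\Phi=m+A_0$ and $(n_0-n)/\Phi=dm+A_1$. The assumption therefore reads
$$y\ge\frac{2dm+2A_1}{2m+A_0}.$$
The right side is a weighted average of $d$ and $2A_1/A_0\le d$. Hence $y\ge2A_1/A_0\ge\sqrt{2A_1}$, and (b) follows.
\end{proof}

\subsection{Adding positive jumps}

\begin{proof}[Proof of Thm.~\ref{thm:closure}(ii)]
The variable $Y$ is a weak limit, with convergence of second moments, of shifted compound Poisson variables with positive jumps. Indeed, remove the compensated jumps smaller than $1/j$, and replace the normal component by a centered Poisson multiple of $1/j$ with the same variance. Shifts do not affect normal separation. By (i), we may thus assume that $\Var X>0$ and $Y=Y_1$, where $(Y_t)$ is a compound Poisson process whose L\'evy measure $\Pi$ is finite, lives on $(0,\infty)$, and has a finite second moment.

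For each choice of sign, and for $0\le t\le1$, set
$$u(t,x)=\tfrac12E\big(x\pm(X+Y_t)\big)_+^2,\qquad s(t)=\Var X+t\!\int y^2\,\Pi(dy),$$
$$W(t,x)=u_x(t,x)-I_{s(t)}\big(u(t,x)\big).$$
By \eqref{eq:sep}, we must show that $W\le0$ for the upper sign and $W\ge0$ for the lower sign. Both statements hold at $t=0$.

The function $u_x=E(x\pm(X+Y_t))_+$ is nonnegative and {\it convex} in $x$, and $W$ is continuous. As $x\to-\infty$, both $u$ and $u_x$ tend to $0$, uniformly in $t$. As $x\to\infty$, $u\to\infty$ uniformly in $t$, while both $u_x^2$ and $I_{s(t)}(u)^2$ lie in $[2u-s(t),2u]$. Thus $W\to0$ as $|x|\to\infty$, uniformly in $t$.

Suppose that the claim fails. For small $\varepsilon>0$, the function $\pm W-\varepsilon t$ then attains a positive maximum at some $(t,x)$ with $t>0$. At this time $x$ is a global maximum point of $\pm W$, and
\begin{equation}\label{eq:contra}
\pm W(t,x)>0,\qquad \pm\partial_tW(t,x)\ge\varepsilon .
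\end{equation}
Here $n_0=u(t,x)$ is positive, because $u=0$ implies $W=0$. Rescale space so that $s(t)=1$. We use the notation of Lemma~\ref{lem:profile} with $n_0=N(\xi)$, and omit the argument $t$.

Both $u$ and $u_x$ solve $\partial_tv(x)=\int\big(v(x\pm y)-v(x)\big)\Pi(dy)$. Together with \eqref{eq:ds}, this yields
\begin{equation}\label{eq:evol}
\partial_tW(x)=\int\Big[W(x\pm y)-W(x)-B\big(u(x\pm y)\big)+\tfrac12ky^2\Big]\Pi(dy).
\end{equation}
We show that for every $y>0$ the integrand has the sign that contradicts \eqref{eq:contra}.

\medskip\noindent
{\bf Upper sign.} Here $u_x(x)>I(n_0)=M(\xi)$. Since $x$ maximizes $W$, the left derivative of $u_x$ at $x$ is at least $I'(n_0)u_x(x)\ge\Phi(\xi)$. By convexity, $u_x(x+v)\ge M(\xi)+v\Phi(\xi)$ for $v\ge0$. Hence
$$u(x+y)\ge n_0+yM(\xi)+\tfrac12y^2\Phi(\xi).$$
Lemma~\ref{lem:profile}(a) and $W(x+y)\le W(x)$ show that the integrand in \eqref{eq:evol} is nonpositive.

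\medskip\noindent
{\bf Lower sign.} Put $n=u(x-y)\le n_0$ and $e=W(x-y)-W(x)\ge0$. We need $B(n)-e\le\frac12ky^2$. The trapezoid rule overestimates the integral of the convex function $u_x$, and $W(x)<0$. Hence
\begin{equation}\label{eq:trap}
n_0-n\le\tfrac y2\big(u_x(x)+u_x(x-y)\big)\le\tfrac y2\big(I(n_0)+I(n)+e\big).
\end{equation}
If $I(n)+e\ge I(n_0)$, then $B(n)-e\le I'(n_0)(n-n_0)\le0$. Otherwise, choose $n^*\in[n,n_0]$ with $I(n^*)=I(n)+e$. By \eqref{eq:trap}, $n^*$ satisfies the assumption of Lemma~\ref{lem:profile}(b). Therefore
$$B(n)-e=I(n_0)+I'(n_0)(n-n_0)-I(n^*)\le B(n^*)\le\tfrac12ky^2 .$$
So the integrand in \eqref{eq:evol} is nonnegative, and the proof is complete.
\end{proof}

\begin{cor}\label{cor:iff}
An infinitely divisible law with finite variance is normally separated if and only if it has no negative jumps.
\end{cor}
\begin{proof}
For sufficiency, take $X=0$ in Thm.~\ref{thm:closure}(ii). Conversely, let $X$ be standardized and normally separated. Lemma~\ref{lem:ab} gives $L\le N$, so $P(X\le-x-1)\le2N(-x)\le e^{-x^2/2}$ for large $x$. Suppose that $\lambda=\Pi(-\infty,-b)>0$ for some $b>0$. Splitting off these jumps gives constants $c>0$ and $x_0$ with $P(X\le x_0-jb)\ge c\lambda^j/j!$ for all $j$. This contradicts the Gaussian bound.
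\end{proof}

\noindent
Theorem~\ref{thm:main} follows from Cor.~\ref{cor:iff} and Thm.~\ref{thm:mono}.

\subsection{Convex maps}

\begin{proof}[Proof of Thm.~\ref{thm:closure}(iii)]
We may assume that $g(X)$ is not constant and, after scaling $g$, that $\Var g(X)=\Var X$. Let $U=X-a$ and $V=g(X)-b$. Then $V=\gamma(U)$ with $\gamma$ nondecreasing and convex. Given $b$, we can choose $a$ to match a nonzero expected excess on either side. Writing $x_-=(-x)_+$, it thus suffices to prove
\begin{align}
EV_+=EU_+>0\quad&\Longrightarrow\quad EV_+^2\ge EU_+^2,\label{eq:cR}\\
EV_-=EU_->0\quad&\Longrightarrow\quad EV_-^2\le EU_-^2.\label{eq:cL}
\end{align}

\noindent
{\bf Case i:} $\gamma(0)\le0$. Suppose that $f_1,f_2\ge0$ are nondecreasing functions of one random variable, with equal means, and that $f_1-f_2$ changes sign at most once, from negative to positive. Then $Ef_1^2\ge Ef_2^2$, since $E[(f_1-f_2)(f_1+f_2-c)]\ge0$ for a suitable constant $c$.

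This applies to $f_1=V_+$ and $f_2=U_+$ as functions of $U$, because $\gamma(v)_+/v$ is nondecreasing for $v>0$. It also applies to $f_1=U_-$ and $f_2=V_-$ as functions of $-U$, because $-\gamma(-v)/v$ is nonincreasing for $v>0$. Both implications follow.

\medskip\noindent
{\bf Case ii:} $\gamma(0)>0$. We use $\Var U=\Var V$ and the identity
\begin{equation}\label{eq:var}
\Var V=\Var V_++\Var V_-+2\,EV_+\,EV_- ,
\end{equation}
which also holds for $U$.

The hypothesis of \eqref{eq:cR} forces $\gamma'(0+)<1$, as otherwise $EV_+>EU_+$. So $V_-$ is a $1$-Lipschitz function of $U_-$ that vanishes at $0$. Thus $EV_-\le EU_-$ and $\Var V_-\le\Var U_-$. Now \eqref{eq:var} gives $\Var V_+\ge\Var U_+$.

The hypothesis of \eqref{eq:cL} forces $\gamma'(0-)>1$, as otherwise $EV_-<EU_-$. So $V_+-U_+$ is a nonnegative nondecreasing function of $U$, and is nonnegatively correlated with $U_+$. Thus $EV_+\ge EU_+$ and $\Var V_+\ge\Var U_+$. Now \eqref{eq:var} gives $\Var V_-\le\Var U_-$.
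\end{proof}

\section{Examples}\label{sec:ex}

Theorem~\ref{thm:main} applies directly to the Poisson, negative binomial and Dickman laws, and to every compound Poisson sum of positive square integrable claims, however irregular their law. Theorem~\ref{thm:closure} reaches beyond infinite divisibility. In the next two subsections, $(X_t)$ is a non-deterministic L\'evy process with finite variance and no negative jumps, and Brownian motion with drift is allowed. We fix $\tau>0$ and let $\xi_1,\dots,\xi_n$ be independent copies of $X_{\tau/n}$.

\subsection{Running maxima}

The recursion $W_0=0$, $W_j=(W_{j-1}+\xi_j)_+$ alternates operations (ii) and (iii) of Thm.~\ref{thm:closure}, so $W_n$ is normally separated. Reversing the increments shows that $W_n$ has the law of $\max_{0\le j\le n}X_{j\tau/n}$. This maximum converges almost surely to $S=\sup_{t\le\tau}X_t$. It is dominated by $\sup_{t\le\tau}|X_t|$, which is square integrable by Doob's inequality. Hence $S$ is normally separated. It is nonnegative and not constant, so the conclusions of Thm.~\ref{thm:mono} hold for $S$. In particular, they hold for the workload at time $\tau$ of an initially empty M/G/1 queue with square integrable service times.

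\subsection{Exponential functionals}

Let $V_1=\xi_1$ and $V_j=\xi_j+\log(1+e^{V_{j-1}})$. The map $x\mapsto\log(1+e^x)$ is increasing, convex and Lipschitz, so $V_n$ is normally separated. It has the law of $\log\sum_{j=1}^ne^{X_{j\tau/n}}$. Add $\log(\tau/n)$ and let $n\to\infty$, with the same domination as above. It follows that $\log\int_0^\tau e^{X_t}dt$ is normally separated. By Thm.~\ref{thm:closure}(iii), so is $\int_0^\tau e^{X_t}dt$ whenever it is square integrable. It is positive and not constant, so Thm.~\ref{thm:mono} applies.

\subsection{The threshold in Theorem~\ref{thm:mono}}

\begin{prop}\label{prop:sharp}
For any $2<p<p'<3$, there is a normally separated law with a smooth density and $\nu_{p'}<\nu_p$.
\end{prop}
\begin{proof}
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $e^{-x}$ on $[1,\infty)$. Choose $A$ large and then $\varepsilon>0$ small, and set
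$$L(x)=N\big(x-\varepsilon\chi(x-A)\big),\qquad\omega=N-L>0 .$$
On $[A,\infty)$ we have $\omega(x)=\varepsilon M(x)\chi(x-A)+O(\varepsilon^2\chi(x-A))$, with the same error bound for the first three derivatives.

The function $L'''=\varphi-\omega'''$ is positive. It equals $\varphi(x-\varepsilon)$ on $(-\infty,A]$, it is close to $\varphi$ on $[A,A+1]$, and $\omega'''<0$ beyond. Since $\omega,\omega',\omega''$ vanish at infinity, $L'''$ is the density of a variable $X$ with mean $0$ and variance $1$. Its tail functions are $L$ and $T(x)=N(-x)+\omega(x)$.

We have $L'\ge I(L)$ because $\chi'\le0$. By concavity, $I(T)\ge M(-x)+I'(T)\,\omega$. So $-T'\le I(T)$ follows once $-\omega'\le I'(T)\,\omega$. On $(-\infty,A]$ this holds because $\omega'\ge0$. On $[A,\infty)$ we have $-\omega'\le C\omega$ with $C$ depending only on $\chi$, while $I'(T)\ge C$ because $T$ is small. Thus $X$ is normally separated.

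For $1<q<2$, \eqref{eq:small} reads
$$E\psi_q(X)=q(q-1)(2-q)\int_0^\infty x^{q-3}\big(2\omega(0)-\omega(x)-\omega(-x)\big)dx .$$
As $\varepsilon\to0$, the ratio $\omega/\varepsilon$ converges to $M\chi(\cdot-A)$, uniformly with two derivatives. Also, $-\partial_aE\psi_q(X-a)\to qE|Z|^{q-1}$ as $\varepsilon,a\to0$. Therefore
$$\lim_{\varepsilon\to0}\frac{\nu_{q+1}}\varepsilon\sim-\frac{2-q}{E|Z|^{q-1}}\,A^{q-1}\qquad(A\to\infty).$$
For large $A$, this limit is smaller at $q=p'-1$ than at $q=p-1$.
\end{proof}

\section{Extending to $p\in[1,3)$}\label{sec:ext}

Theorem~\ref{thm:main} handles the unbounded range of $p$ at every time. On the remaining bounded range we can use a normal approximation, provided that its error is small compared with the skewness itself.

Let $X$ satisfy the assumptions of Thm.~\ref{thm:main} and have variance $1$. Shift it so that $Ee^{itX}=e^{-R(t)-iJ(t)}$, where $b$ is the variance of the normal component and
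$$R(t)=\tfrac12bt^2+\int(1-\cos ty)\,\Pi(dy),\qquad J(t)=\int(ty\mathbf 1_{y\le1}-\sin ty)\,\Pi(dy).$$
For $0\le q\le2$, put
$$\kappa_q=\int\min(y^3,y^q)\,\Pi(dy),\qquad \eta=\kappa_2,\qquad t_q=1/\kappa_q .$$
Then $0<\kappa_0\le\kappa_q\le\eta$, and $\eta$ is at most Pearson's moment coefficient. Assume that $\eta\le1/6$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are also absolute.

The inequality $0\le x^2/2-1+\cos x\le\min(x^2/2,x^3/6)$ for $x\ge0$, used separately for $y\le1$ and $y>1$, gives
\begin{equation}\label{eq:R}
0\le\tfrac12t^2-R(t)\le\eta(t^2+t^3)\quad(t\ge0),\qquad R(t)\ge\tfrac14t^2\quad(0\le t\le t_q).
\end{equation}
Let $|a|\le1$ and $\theta(t)=J(t)+at$. Since $|\sin x|\le\min(x,x^{q/2})$ for $x>0$,
$$|\theta(t)|\le(\eta+|a|)(t+t^3),\qquad|\theta(t)|\le(\kappa_q+|a|)(t^{q/2}+t^3).$$
Define $\mathcal E(t)=e^{-t^2/2}\theta(t)-e^{-R(t)}\sin\theta(t)$. For $t\le t_q$ use \eqref{eq:R} and $|\theta-\sin\theta|\le|\theta|^3$. For $t>t_q$ use $e^{-t^2/2}\le C\eta e^{-t^2/4}$. We obtain
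\begin{equation}\label{eq:E}
|\mathcal E(t)|\le C(\eta+|a|)(\kappa_q+|a|)\,e^{-t^2/4}(t^2+t^6)(t^{q/2}+t^3)+e^{-R(t)}\mathbf 1_{t>t_q}.
\end{equation}

\begin{lem}\label{lem:local}
There is an absolute constant $\delta>0$ with the following property. If $0<q<2$, $\eta\le\delta$, and
$$\Omega_q:=\int_{t_q}^\infty e^{-R(t)}t^{-q-1}(1+\log t)\,dt\le\delta\kappa_q ,$$
then $\nu_p$ is strictly increasing at $p=q+1$.
\end{lem}
\begin{proof}
For an odd function $F$, let
$$\Lambda(F)=\int\Big(EF(Z+y)-y\mathbf 1_{y\le1}E[ZF(Z)]\Big)\Pi(dy)-aE[ZF(Z)] .$$
The difference $EF(X-a)-\Lambda(F)$ vanishes for $F(x)=x$ and equals $\mathcal E(t)$ for $F(x)=\sin tx$. With $c_q=\frac2\pi\Gamma(q+1)\cos\frac{\pi q}2$ and $q\ne1$, we have the classical formula
$$\psi_q(x)=c_q\int_0^\infty(\sin tx-tx\mathbf 1_{q>1})\,t^{-q-1}dt .$$
Put $m_q=E|Z|^{q+1}$. Fubini's theorem gives
\begin{equation}\label{eq:lin}
\frac{E\psi_q(X-a)}{m_q}=\lambda(q)-a+\frac{c_q}{m_q}\int_0^\infty\mathcal E(t)\,t^{-q-1}dt ,
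\end{equation}
which is also true at $q=1$. Here $\lambda(q)=\int(\ell_q(y)-y\mathbf 1_{y\le1})\,\Pi(dy)$ and
$$\ell_q(y)=\frac{E\psi_q(Z+y)}{m_q}=e^{-y^2/2}\sum_{j\ge0}\frac{y^{2j+1}}{(2j+1)!}\prod_{i=1}^j(q+2i).$$
The series follows from $E\psi_q(Z+y)=e^{-y^2/2}E[\psi_q(Z)\sinh yZ]$.

As $y\to\infty$, $\ell_q(y)\sim y^q/m_q$ uniformly in $q\in[0,2]$. Using this for large $y$ and the series for bounded $y$, we get $|\ell_q(y)-y\mathbf 1_{y\le1}|\le C\min(y^3,y^q)$ and
\begin{equation}\label{eq:ell}
4\,\partial_q\ell_q(y)\ge\ell_q(y)-ye^{-y^2/2}\ge c\min(y^3,y^q).
\end{equation}
Thus $|\lambda(q)|\le C\kappa_q$ and $\lambda'(q)\ge c\kappa_q$.

Fix an absolute constant $K$ with $|\lambda(q)|\le(K-1)\kappa_q$, and let $|a|\le K\kappa_q$. By \eqref{eq:E}, the last term of \eqref{eq:lin} and its derivative in $q$, at fixed $a$, are both $O(\eta\kappa_q+\Omega_q)$. For small $\delta$, the signs of \eqref{eq:lin} at $a=\pm K\kappa_q$ show that $|\nu_{q+1}|\le K\kappa_q$. Hence
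\begin{equation}\label{eq:nu}
\nu_{q+1}=\lambda(q)+O(\eta\kappa_q+\Omega_q).
\end{equation}
At $a=\nu_{q+1}$, the left side of \eqref{eq:lin} vanishes and its derivative in $q$ is at least $c\kappa_q-C\delta\kappa_q>0$. So $\nu_{q'+1}-\nu_{q+1}$ has the sign of $q'-q$ for $q'$ near $q$.
\end{proof}

\begin{prop}\label{prop:eta}
For each $\varepsilon\in(0,1)$ there is $\eta_\varepsilon>0$, depending only on $\varepsilon$, such that $\eta\le\eta_\varepsilon$ implies that $\nu_p$ is strictly increasing on $\mathcal D\cap[1+\varepsilon,\infty)$.
\end{prop}
\begin{proof}
Both $e^{-R}$ and the triangular function $\Theta(v)=(1-|v|/t_q)_+$ are positive definite. Hence, for every $t$,
$$\int\Theta(v)e^{-R(t+v)}dv\le\int\Theta(v)e^{-R(v)}dv\le2\sqrt\pi ,$$
by \eqref{eq:R}. So the integral of $e^{-R}$ over any interval of length $t_q$ is at most $4\sqrt\pi$. Summing over the intervals $[jt_q,(j+1)t_q]$, $j\ge1$, we find for $\varepsilon\le q<2$ that
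$$\Omega_q\le C_\varepsilon t_q^{-1-\varepsilon/2}\le C_\varepsilon\eta^{\varepsilon/2}\kappa_q .$$
For small $\eta$, Lemma~\ref{lem:local} covers $[1+\varepsilon,3)$. Theorem~\ref{thm:main} covers the rest.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:time}]
Let $\sigma^2$ and $\Pi_1$ be the variance and L\'evy measure of $X_1$. Let $X$ be $X_\tau/(\sigma\sqrt\tau)$, shifted as above. As $\tau\to\infty$,
$$\eta=\sigma^{-2}\int y^2\min\Big(1,\frac y{\sigma\sqrt\tau}\Big)\Pi_1(dy)\to0 .$$
Thus (i) follows from Prop.~\ref{prop:eta}.

For (ii), note that $\kappa_q\ge\kappa_0\ge\tau^{-1/2}\int\min(1,y^3/\sigma^3)\,\Pi_1(dy)$ for $\tau\ge1$. Let $\rho(t)=|Ee^{itX_{\tau_0}}|$. Then $\rho\in L^2(\mathbb R)$, and there is $d>0$ such that $\rho(t)\le e^{-\tau_0\sigma^2t^2/4}$ for $|t|\le d$ and $\sup_{|t|\ge d}\rho(t)<1$. Since $e^{-R(t)}=\rho(t/(\sigma\sqrt\tau))^{\tau/\tau_0}$, there are $c_1,C_1>0$, depending on the process, such that for large $\tau$
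\begin{equation}\label{eq:high}
\Omega_q\le\int_{t_q}^\infty e^{-R(t)}dt\le\int_{t_q}^\infty e^{-t^2/4}dt+C_1e^{-c_1\tau}=o(\kappa_q^2),
\end{equation}
uniformly in $q\in[0,2]$. By Lemma~\ref{lem:local} and Thm.~\ref{thm:main}, $\nu_p$ is strictly increasing on $\mathcal D\cap(1,\infty)$ for large $\tau$.

By Fourier inversion, \eqref{eq:R} and \eqref{eq:high}, the continuous density $f$ of $X$ converges uniformly to $\varphi$. So the median is unique for large $\tau$, and $\nu_p\to\nu_1$ as $p\downarrow1$ by dominated convergence. This proves true positive skewness. Letting $q\downarrow0$ in \eqref{eq:nu} also gives $\nu_1=\lambda(0)+o(\kappa_0)$.

Finally, let $a$ be a global maximum point of $f$. Then $a\to0$ as $\tau\to\infty$. Put
$$f_1(x)=\frac1\pi\int_0^{1/\kappa_0}e^{-R(t)}\cos\big(J(t)+xt\big)\,dt .$$
We have $|f_1''|\le C$ by \eqref{eq:R}, and $\sup|f-f_1|=o(\kappa_0^2)$ by \eqref{eq:high}. Thus $f_1(a)\ge\sup f_1-o(\kappa_0^2)$, and Taylor's formula gives $f_1'(a)=o(\kappa_0)$. Combining this with \eqref{eq:E} for $q=0$,
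$$\int_0^\infty te^{-t^2/2}\theta(t)\,dt=o(\kappa_0+|a|).$$
The left side equals $\sqrt{\pi/2}\,(a-\lambda_*)$, where
$$\lambda_*=\int\big(ye^{-y^2/2}-y\mathbf 1_{y\le1}\big)\Pi(dy)=O(\kappa_0).$$
Hence $a=\lambda_*+o(\kappa_0)$. By \eqref{eq:ell}, $\lambda(0)-\lambda_*\ge c\kappa_0$. Therefore $a<\nu_1$ for large $\tau$.
\end{proof}

\noindent
Example~\ref{ex:poisson} shows that Thm.~\ref{thm:time}(ii) does not hold at all times. Nor can the density assumption be dropped. For a unit rate Poisson process at a time slightly below a positive integer $n$, the median is $n$ and so exceeds the mean.

\section{Discussion}\label{sec:dis}

The criteria of \cite{K,KNPW} read true skewness from a density. Here it is derived from the way the random variable is built. The closest earlier work on $p$-means is that of Kovchegov, Negr\'on, Pertel and Wang \cite{KNPW}, which treats the L\'evy, chi-squared, Weibull and skew-normal laws, and discusses sums and discrete distributions. Mode--median--mean inequalities are known for particular infinitely divisible families; see Simon \cite{Simon} for partial results on positive stable laws, and Gaunt and Ouimet \cite{GO} for generalized hyperbolic laws. For sums of many independent terms, the asymptotics of the mode and median go back to Haldane \cite{Haldane} and Hall \cite{Hall}. Theorem~\ref{thm:time} orders the whole curve of $p$-means at once, and assumes no third moment.

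\medskip\noindent
Normal separation strengthens a known comparison. The bounds $\beta\le0\le\alpha$ in Lemma~\ref{lem:ab} compare $E(x-X)_+^2$ with a normal law of the same mean and variance. For laws without negative jumps, they follow from results of Bentkus \cite{Bentkus} and of Klein, Ma and Privault \cite{KMP}; see also Pinelis \cite[Prop.~2.8]{Pinelis}. Those bounds give $\nu_p\ge\nu_2$ for $p\ge3$, but do not compare two exponents above $3$. What is new is the {\it monotonicity} of $\alpha$ and $\beta$.

\medskip\noindent
The use of a time-dependent Gaussian profile as a gradient barrier is modeled on the semigroup approach to Gaussian isoperimetry of Bakry and Ledoux \cite{BL}. With jumps, a nonlocal term appears in \eqref{eq:evol}. We control it through the convexity of $u_x$, and this is why the argument works with second moments and starts at $p=3$. The principle that convex maps increase skewness is due to van Zwet \cite{Zwet}. For convex functions of Gaussian vectors, Kwapie\'n \cite{Kwapien} and Valettas \cite{Valettas} derived right skewness from Ehrhard's inequality. That route shows that the median is at most the mean, so it cannot cover Example~\ref{ex:poisson}. Skewness orders based on first-order stop-loss transforms were studied by Eberl and Klar \cite{EK}.

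\medskip\noindent
Two questions remain open here. First, let $p_*$ be the infimum of those $p_0>1$ for which $\nu_p$ increases on $\mathcal D\cap[p_0,\infty)$ for every law in Thm.~\ref{thm:main}. We have shown that $1<p_*\le3$, the lower bound coming from Example~\ref{ex:poisson} and continuity in $p$. We expect that $p_*\le2$, but have proved monotonicity on $[2,3]$ only when $\eta$ is small. By Prop.~\ref{prop:sharp}, a general proof must use more than normal separation. Second, our results do not cover infinite variance, where $\mathcal D\subseteq[1,3)$.

\end{document}
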